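# APPROXIMATION OF SPECTRALLY INDEPENDENT DENSITIES BY EXPONENTIAL FAMILIES OF BOUNDED INTERACTION ORDER

Claude

*Autonomous unpublished manuscript*

A density in $d$ variables is approximated by the exponential family whose log-densities are sums of functions of $k$ variables. The density is assumed to be spectrally independent: given any set of coordinates, the variance of an additive function is at most $\kappa$ times the sum of the variances of its terms. If the conditional density of each variable given the others is also bounded above, as it always is on a fixed finite alphabet, we show that the relative entropy per coordinate is $O((k^{-1}\log k)^{1/\kappa})$, uniformly in $d$. No graph, sparsity or parametric form is assumed. On finite alphabets, and on the cube for log-densities that are Lipschitz in each variable, the maximum likelihood estimate averaged with the uniform density attains this bound from $d^{O(k)}$ observations. For binary variables and fixed $\kappa>1$, the minimax risk per coordinate tends to zero as $d\to\infty$ if and only if the sample size grows faster than every power of $d$.

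*Key words and phrases.* Log-density estimation, log-linear models, maximum entropy, spectral independence, curse of dimensionality.

**1. Introduction.** Let $p$ be the joint density of $d$ random variables, where $d$ is large. Barron and Sheu (1991) estimate a density by expanding its logarithm in basis functions and maximizing the likelihood in the resulting exponential family. They point out that their theory applies to product bases, but they regard it as unusable in high dimensions because the basis grows exponentially with $d$. If only the basis functions of at most $k$ variables are kept, the growth is polynomial. The question is what this truncation costs when the true log-density has interactions of every order. We show that the cost is controlled by a second moment condition on the dependence, known as spectral independence. Under this condition, with constant $\kappa$, and with the one-dimensional conditional densities bounded above, the relative entropy from $p$ to the truncated family is at most a constant times $d(k^{-1}\log k)^{1/\kappa}$. Thus the order needed for a given accuracy per coordinate does not depend on the dimension.

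Families of bounded interaction order were derived from the maximum entropy principle by Good (1963) and developed for continuous densities by Stone (1994). The decrease of the relative entropy with the order is used as a measure of higher-order structure by Amari (2001) and by Schneidman, Still, Berry and Bialek (2003). Roudi, Nirenberg and Latham (2009) explain why a good fit in a small system says little about a large one. In the theory of learning graphical models, as in Klivans and Meka (2017), bounded order is a hypothesis on the true distribution. Here it is obtained, up to a small error per coordinate, as a conclusion.

Spectral independence was introduced by Anari, Liu and Oveis Gharan (2020) to study the Gibbs sampler. The work closest to ours is that of Chandrasekaran, Gaitonde, Moitra and Vasilyan (2026), which builds on an idea of Klartag and Putterman (2023). They consider binary distributions all of whose conditionings satisfy a Poincaré inequality. They prove that functions which are stable under resampling are close in $L_2$ to polynomials of low degree, and they apply this to supervised learning. Section 4 below gives a version of that principle for arbitrary coordinate spaces, under the weaker hypothesis of spectral independence.

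The main difficulty is to pass from $L_2$ approximation to relative entropy within the exponential family. The inequality used for this purpose by Barron and Sheu contains the exponential of the uniform error in the log-density, and that error can be of order $d$. One may instead approximate the conditional densities one at a time. But the approximations must then be made positive and normalized, and their logarithms have interactions of all orders. We avoid both problems by constructing a function $G$ which is *quadratic* in the approximations and satisfies $\int e^G\le1$ whatever values they take. The construction rests on the variational formula for relative entropy of Kosaki (1986). For other uses of quadratic bounds on entropy, see Bach (2022) and Brown, Fawzi and Fawzi (2024).

Our bounds concern the loss per coordinate, which in data compression is the redundancy per symbol. They do not give closeness in total variation. We show that the exponent $1/\kappa$ cannot be replaced by a number greater than 1 when $\kappa>1$, but we do not determine the best exponent for a given $\kappa$.

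The results are stated in Section 2. The two tools are developed in Sections 3 and 4 and combined in Section 5. Section 6 treats estimation, and Section 7 gives the examples which prove the lower bounds.

**2. Statement and discussion of results.** Let $X=(X_1,\dots,X_d)$ take values in a product of standard Borel spaces and have density $p$ with respect to a product $\nu=\nu_1\times\cdots\times\nu_d$ of probability measures. On a finite alphabet, $\nu_i$ is always uniform. Write $X_A=(X_i)_{i\in A}$, and write $X_{-i}$ for the coordinates other than $X_i$. Logarithms are natural.

Let $S_k$ be the space of finite sums of bounded measurable functions, each depending on at most $k$ coordinates. The exponential family $\mathcal E_k$ consists of the densities

$$p_f=e^f\Big/\int e^f\,d\nu,\qquad f\in S_k .$$

With $D(p\|p_f)=\int p\log(p/p_f)\,d\nu$, the approximation error is $D(p\|\mathcal E_k)=\inf_{f\in S_k}D(p\|p_f)$.

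For $\kappa\ge1$, we call $X$, or $p$, *$\kappa$-spectrally independent* if

$$E\Big(\sum_{i\notin R}u_i\Big)^2\le\kappa\sum_{i\notin R}Eu_i^2 \tag{2.1}$$

for every set $R$ of coordinates and all square integrable $u_i=u_i(X_R,X_i)$ with $E[u_i\mid X_R]=0$. For binary variables, this says that the conditional correlation matrices have eigenvalues at most $\kappa$. Independent variables have $\kappa=1$.

THEOREM 1. *Suppose that $X$ is $\kappa$-spectrally independent and that, for each $i$, the conditional density of $X_i$ given $X_{-i}$ with respect to $\nu_i$ is at most $B$. Then for every $d$ and every $k\ge3$,*

$$D(p\|\mathcal E_k)\le 14\,d\,\log(eB)\left(\frac{\log(Bk)}{k}\right)^{1/\kappa}. \tag{2.2}$$

*On an alphabet of $q$ letters, the second hypothesis always holds with $B=q$.*

REMARK 1. No lower bound on $p$ is required, so hard constraints are allowed. Moreover, (2.1) passes to any subset of the coordinates with the same $\kappa$. It therefore survives the integration of any number of hidden variables, although this generally creates interactions of all orders.

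REMARK 2. Condition (2.1) holds if every conditional law of $X$, given a set of coordinates, satisfies the Poincaré inequality for the Gibbs sampler,

$$\operatorname{Var}f(X)\le\kappa\sum_iE\operatorname{Var}(f(X)\mid X_{-i}). \tag{2.3}$$

To see this, take $f$ additive, as in Anari, Jain, Koehler, Pham and Vuong (2024). Hence $\kappa$ is free of the dimension under Dobrushin's condition [Wu (2006)] and for Ising models whose interaction matrix has small norm [Eldan, Koehler and Zeitouni (2022)].

Every determinantal measure with a Hermitian kernel $K$ has $\kappa=2$. Indeed, its covariances are $-|K_{ij}|^2$, we have $\sum_{j\ne i}|K_{ij}|^2\le\operatorname{Var}X_i$, and the class is closed under conditioning [Lyons (2003)].

REMARK 3. Let $p'$ be any density with the same $k$-dimensional marginals as $p$. For $f\in S_k$,

$$\int p'\log p'\ge\int p'\log p_f=\int p\log p_f .$$

So under the hypotheses of Theorem 1, the maximum entropy compatible with these marginals exceeds the true entropy by at most the right side of (2.2).

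We turn to estimation from independent copies $X^{(1)},\dots,X^{(n)}$ of $X$. Two cases are considered.

*Finite case.* Each coordinate has $q$ values, and $S=S_k$.

*Polynomial case.* The space is $[0,1]^d$, $\nu$ is Lebesgue measure, and $\log p$ is $L$-Lipschitz in each coordinate separately. The space $S$ is spanned by the monomials which involve at most $k$ variables, each to a power at most $s=\lceil e^{2L}d^2\rceil$.

Let $\hat p$ maximize the likelihood in $\{p_f:f\in S\}$. If the maximum is not attained, choose measurably a member whose average log-likelihood is within 1 of the supremum, or any member if the supremum is infinite. To protect against unobserved regions, set $\tilde p=(1+\hat p)/2$.

THEOREM 2. *In the finite and polynomial cases there is a constant $C$, depending only on $q$ or on $L$, with the following property. If $p$ is $\kappa$-spectrally independent, $3\le k\le d$ and $n\ge d^{Ck}$, then*

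$$E\,D(p\|\tilde p)\le C\,d\left(\frac{\log k}{k}\right)^{1/\kappa}. \tag{2.4}$$

*In the finite case, (2.4) also holds when $\hat p$ is replaced by a member of the same family whose coefficients are obtained from one random ordering of the coordinates and $d(qk)^5$ weighted linear least squares problems, each with at most $(qd)^k$ unknowns.*

REMARK 4. Neither estimator uses $\kappa$. Maximizing the likelihood involves normalizing constants that may be hard to compute, whereas the second estimator is found in polynomial time for fixed $q$ and $k$. It has the form $p_{\hat G}$ with $\int e^{\hat G}d\nu\le1$. The proof shows that the explicit subprobability density $(1+e^{\hat G})/2$ already satisfies (2.4).

The next result shows what cannot be improved.

THEOREM 3. *Let the space be $\{-1,1\}^d$ and fix $\kappa>1$.*

(a) *For all $k$ and $d$, some $\kappa$-spectrally independent density satisfies*

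$$D(p\|\mathcal E_k)\ge\tfrac12\min(\kappa-1,1)^2\lfloor d/(k+1)\rfloor .$$

(b) *There is $c>0$, depending only on $\kappa$, with the following property. If $k\ge4$ is even, $d\ge d_0(k,\kappa)$ and $n\le d^{k-2}$, then every estimator has relative entropy risk at least $cd/k^4$ at some $\kappa$-spectrally independent density.*

(c) *For every $k$ there are a dimension $d$ and a density which satisfies (2.3), without conditioning and with an absolute constant in place of $\kappa$, but for which $D(p\|\mathcal E_k)\ge d/7$.*

REMARK 5. By (a), the exponent in (2.2) tends to the best possible one as $\kappa\downarrow1$. By (c), a spectral gap of optimal order for the Gibbs sampler of $p$ alone would not suffice.

Theorem 2 and (b) settle consistency for binary variables with fixed $\kappa>1$. As $d\to\infty$, the minimax risk divided by $d$ tends to zero if and only if $\log n/\log d\to\infty$. When it does, $\tilde p$ achieves this with $k=\min(d,\lfloor\log n/(C\log d)\rfloor)$.

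Theorem 1 is a special case of a bound in which the conditional densities of $X_i$ may be unbounded. Below, $I$ denotes conditional mutual information.

THEOREM 4. *Let $X$ be $\kappa$-spectrally independent with $\int p\log p\,d\nu<\infty$. Let $Y_i=\phi_i(X_i)$, and suppose that the conditional law of $Y_i$ given $X_{-i}$ has density at most $B$ with respect to a probability measure $\mu_i$. Then for $k\ge3$,*

$$D(p\|\mathcal E_k)\le\sum_{i=1}^dI(X_i;X_{-i}\mid Y_i)+14\,d\,\log(eB)\left(\frac{\log(Bk)}{k}\right)^{1/\kappa}. \tag{2.5}$$

Theorem 1 is the case $Y_i=X_i$. One may also take any quantizers $\phi_i$ with $B$ values, which gives a result on the whole of $\mathbb R^d$.

COROLLARY. *Let $X$ in $\mathbb R^d$ be $\kappa$-spectrally independent, with a Lebesgue density $\varrho$ such that $\sqrt\varrho$ is weakly differentiable and $E|X|^2+4\int|\nabla\sqrt\varrho|^2\le Fd$. Take $\nu$ to be standard normal. Then for $k\ge3$ and an absolute constant $C$,*

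$$D(p\|\mathcal E_k)\le Cd\left\{\frac Fk+\log k\left(\frac{\log k}{k}\right)^{1/\kappa}\right\}.$$

**3. Quadratic bounds on relative entropy.** Let $\mu$ be a probability measure and let $0<a<b$. For a bounded measurable function $z(y,\lambda)$, $a\le\lambda\le b$, define

$$g(y)=\log b-a-\int_a^b\left\{\frac{(1-z(y,\lambda))^2}{\lambda}+\int z(y',\lambda)^2\mu(dy')\right\}d\lambda . \tag{3.1}$$

For any bounded probability density $\pi$ with respect to $\mu$, we then have

$$\int\pi g\,d\mu=\log b-a-Q_\pi(z),\qquad Q_\pi(z)=\int\!\!\int_a^b\left\{\frac\pi\lambda(1-z)^2+z^2\right\}d\lambda\,d\mu . \tag{3.2}$$

LEMMA 1. *The minimum of $Q_\pi$ is attained at $z=\pi/(\pi+\lambda)$ and equals*

$$\int\pi\log\frac{\pi+b}{\pi+a}\,d\mu .$$

*Moreover, $\int e^gd\mu\le1$ for every bounded measurable $z$.*

PROOF. The first statement follows on integrating the identity

$$\frac\pi\lambda(1-z)^2+z^2=\frac{\pi}{\pi+\lambda}+\Big(1+\frac\pi\lambda\Big)\Big(z-\frac\pi{\pi+\lambda}\Big)^2 .$$

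For the second, put $c=\int e^gd\mu$ and $\pi=e^g/c$. By (3.2), the first statement and the inequality $\pi\log(1+a/\pi)\le a$,

$$\int\pi g\,d\mu\le\int\pi\log(\pi+a)\,d\mu-a\le\int\pi\log\pi\,d\mu=\int\pi g\,d\mu-\log c .$$

Hence $c\le1$. □

The function $z$ need not be positive, and its uniform norm appears in none of the bounds. We may therefore substitute an approximation that is controlled only in mean square.

**4. $L_2$ approximation by interactions of low order.** Let $X$ be $\kappa$-spectrally independent and put $\eta=\kappa-1$. Fix a set $V$ of $N\le d$ coordinates. All sets in this section are subsets of $V$, and "ave" denotes a uniform average.

Let $\mathcal H_j$ be the Hilbert space of families $f=(f_A(X_A))_{|A|=j}$ with $\|f\|^2=\operatorname{ave}_AEf_A^2$. Define $U:\mathcal H_j\to\mathcal H_{j+1}$ and its adjoint by

$$(Uf)_A=\operatorname*{ave}_{i\in A}f_{A\setminus\{i\}},\qquad (U^*f)_R=\operatorname*{ave}_{i\in V\setminus R}E[f_{R\cup\{i\}}\mid X_R].$$

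Both are contractions. The next inequality is the standard local estimate for high-dimensional expanders [Kaufman and Oppenheim (2020), Alev and Lau (2020)].

LEMMA 2. *For $1\le j<N$ and $f\in\mathcal H_j$,*

$$\|f\|^2-\|Uf\|^2\ge\frac j{j+1}\Big(1-\frac\eta{N-j}\Big)\big(\|f\|^2-\|U^*f\|^2\big).$$

PROOF. Expanding the square gives $\|Uf\|^2=(\|f\|^2+jT)/(j+1)$. Here $T$ is the average of $Ef_{R\cup\{i\}}f_{R\cup\{l\}}$ over $|R|=j-1$ and distinct $i,l\in V\setminus R$.

Fix $R$ and write $f_{R\cup\{i\}}=m_i+u_i$, where $m_i$ is the conditional mean given $X_R$. The average of the $m_i$ is $\bar m=(U^*f)_R$, and $\operatorname{ave}_{i\ne l}m_im_l\le\bar m^2$. There are $N-j+1$ indices $i$, so (2.1) gives

$$\operatorname*{ave}_{i\ne l}Eu_iu_l\le\frac\eta{N-j}\operatorname*{ave}_iEu_i^2\le\frac\eta{N-j}\Big(\operatorname*{ave}_iEf_{R\cup\{i\}}^2-E\bar m^2\Big).$$

Averaging over $R$, we obtain

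$$T\le\|U^*f\|^2+\frac{\eta}{N-j}\big(\|f\|^2-\|U^*f\|^2\big).$$

Since $\|f\|^2-\|Uf\|^2=j(\|f\|^2-T)/(j+1)$, the lemma follows. □

For integers $r\ge0$ and $t$ with $\kappa\le t\le N$, put

$$\rho=\exp\left\{-\frac{r+1}\kappa\Big(\frac{t-\kappa}d\Big)^\kappa\right\}. \tag{4.1}$$

Let $S_r(V)$ be the space $S_r$ formed from the coordinates in $V$. The next lemma is our form of the decay principle of Chandrasekaran, Gaitonde, Moitra and Vasilyan (2026).

LEMMA 3. *If $h(X_V)$ is square integrable and orthogonal to $S_r(V)$, then*

$$\operatorname*{ave}_{|A|=N-t}E\big(E[h\mid X_A]\big)^2\le\rho\,Eh^2 .$$

PROOF. Let $h_j=(E[h\mid X_A])_{|A|=j}$ and $v_j=\|h_j\|^2$. Then $h_j=U^*h_{j+1}$, so $v_j$ is nondecreasing. Also $v_j=0$ for $j\le r$. We may suppose that $v_{N-t}>0$. Let $j_0$ be the first index with $v_{j_0}>0$, so that $r+1\le j_0\le N-t$. For $j\ge j_0$ define

$$\omega_j=j(1-v_{j-1}/v_j)\ge0 .$$

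In particular, $\omega_{j_0}=j_0\ge r+1$.

For $j_0\le j<N$, the Cauchy–Schwarz inequality gives

$$v_j^2=\langle Uh_j,h_{j+1}\rangle^2\le\|Uh_j\|^2v_{j+1}.$$

Thus $1-v_j/v_{j+1}\ge1-\|Uh_j\|^2/v_j$, and Lemma 2 yields

$$\omega_{j+1}\ge\Big(1-\frac\eta{N-j}\Big)\omega_j .$$

We iterate this, using $\log(1-\eta/u)\ge-\eta/(u-\eta)$ for $u>\eta$. For $j_0\le j<N-\eta$, the result is

$$\omega_j\ge(r+1)\exp\Big\{-\eta\sum_{u=N-j+1}^N\frac1{u-\eta}\Big\}\ge(r+1)\Big(\frac{N-j-\eta}d\Big)^\eta .$$

Finally, $v_{j-1}/v_j\le e^{-\omega_j/d}$. Multiplying over $N-t<j\le N$ and putting $u=N-j$, we find

$$\log\frac{v_N}{v_{N-t}}\ge\frac{r+1}{d^\kappa}\sum_{\eta<u\le t-1}(u-\eta)^\eta\ge\frac{r+1}{d^\kappa}\int_\eta^{t-1}(u-\eta)^\eta du=\log\frac1\rho .\qquad\square$$

LEMMA 4. *Let $\xi$ range over a standard Borel space carrying a measure of total mass less than $b$. For $|A|=N-t$, let $f_A(x_A,\xi)$ be measurable with values in $[0,1]$, and put $\bar f=\operatorname{ave}_Af_A$. There is a finite sum $z=\sum_l\psi_l(x_V)c_l(\xi)$, with $\psi_l\in S_r(V)$ and $c_l$ bounded, such that*

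$$E\int(z-\bar f)^2d\xi\le\rho b .$$

PROOF. First take $f\in\mathcal H_{N-t}$, with no parameter $\xi$. Let $h$ be the residual of $\bar f$ after orthogonal projection on the closure of $S_r(V)$. By Lemma 3,

$$Eh^2=Eh\bar f=\langle h_{N-t},f\rangle\le(\rho\,Eh^2)^{1/2}\|f\|,$$

so $Eh^2\le\rho\|f\|^2$.

In general, expand in an orthonormal basis of $L_2(d\xi)$, apply this bound to each coefficient and sum. The squared distance from $\bar f$ to the closure of the stated finite sums is then at most $\rho\operatorname{ave}_AE\int f_A^2\,d\xi$, which is strictly less than $\rho b$. □

**5. Proof of the main result.** We order the coordinates and predict each from its predecessors. To make Lemma 4 applicable, the predictor is averaged over all ways of discarding $t$ predecessors. When the order is random, the total cost of discarding them telescopes. Averages of entropies over subsets of a given size go back to Han (1978).

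PROOF OF THEOREM 4. If $k>d$, then $S_k$ contains all bounded functions, and truncation of $\log p$ gives $D(p\|\mathcal E_k)=0$. So assume $k\le d$, and set

$$\theta=\Big(\frac{\log(Bk)}k\Big)^{1/\kappa},\qquad t=\lceil\kappa+12\theta d\rceil,\qquad r=\Big\lfloor\frac{k-1}2\Big\rfloor,$$

$$a=1/k,\qquad b=Bk,\qquad\varepsilon=(Bk)^{-3}.$$

Since $r+1\ge k/2$ and $12^\kappa\ge12\kappa$, the number (4.1) satisfies $\rho\le\varepsilon^2$.

For $i\notin A$, let $\pi_{i,A}(y\mid x_A)$ be the conditional density of $Y_i$ given $X_A$ with respect to $\mu_i$. These densities are at most $B$, and

$$E[\pi_{i,V}(y\mid X_V)\mid X_A]=\pi_{i,A}(y\mid X_A)\qquad\text{for }A\subset V . \tag{5.1}$$

Put $\ell(i,A)=E\log\pi_{i,A}(Y_i\mid X_A)$. This is an expected relative entropy, so $0\le\ell(i,A)\le\log B$.

*Construction for one coordinate.* Fix an ordering, and let $V=V_i$ be the set of predecessors of $i$. If $|V|<t$, put $g_i=0$. Otherwise, for $A\subset V$ with $|A|=|V|-t$, let

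$$f_A(x_A,y,\lambda)=\frac{\pi_{i,A}(y\mid x_A)}{\pi_{i,A}(y\mid x_A)+\lambda},\qquad\bar f=\operatorname*{ave}_Af_A .$$

For a function $z(x_V,y,\lambda)$, let $Q(z)$ be the expectation of $Q_\pi(z(X_V,\cdot,\cdot))$ with $\mu=\mu_i$ and $\pi=\pi_{i,V}(\cdot\mid X_V)$. The integrand in (3.2) is affine in $\pi$. By (5.1), we may therefore replace $\pi_{i,V}$ by $\pi_{i,A}$ when evaluating $Q(f_A)$. Lemma 1 then gives

$$Q(f_A)=E\int\pi_{i,A}\log\frac{\pi_{i,A}+b}{\pi_{i,A}+a}\,d\mu_i\le\log b+\frac1k-\ell(i,A).$$

Since $Q$ is convex,

$$Q(\bar f)\le\log b+\frac1k-\operatorname*{ave}_A\ell(i,A). \tag{5.2}$$

Apply Lemma 4 with $\xi=(y,\lambda)$ and the product of $\mu_i$ with Lebesgue measure on $[a,b]$. We obtain $z$ such that $\Delta=z-\bar f$ satisfies $E\iint\Delta^2\le\varepsilon^2b$, and hence $E\iint|\Delta|\le\varepsilon b$. As $0\le\bar f\le1$,

$$Q(z)-Q(\bar f)\le\Big(1+\frac Ba\Big)E\iint(2|\Delta|+\Delta^2)\le2Bk\cdot3\varepsilon b\le\frac6k . \tag{5.3}$$

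For each $x_V$, define $g_i(x_V,y)$ from $z(x_V,\cdot,\cdot)$ by (3.1). This expression is quadratic in $z$. Therefore $g_i(x_V,\phi_i(x_i))$ belongs to $S_{2r+1}\subset S_k$. By Lemma 1, (3.2), (5.2) and (5.3),

$$\int e^{g_i(x_V,y)}\mu_i(dy)\le1\quad\text{for every }x_V,\qquad Eg_i(X_V,Y_i)\ge\operatorname*{ave}_A\ell(i,A)-\frac8k . \tag{5.4}$$

*The approximating density.* Let $G(x)=\sum_ig_i(x_{V_i},\phi_i(x_i))$. Let $p_i$ be the marginal density of $X_i$, and put

$$w_i(x_i)=p_i(x_i)/\pi_{i,\varnothing}(\phi_i(x_i)),$$

with $w_i=0$ where the denominator vanishes. The image of $w_i\,d\nu_i$ under $\phi_i$ is at most $\mu_i$. Integrating out the coordinates in reverse order and using (5.4), we get

$$\int e^G\prod_iw_i\,d\nu\le1 .$$

Each $\log w_i(X_i)$ is integrable, because $p_i$ and $\pi_{i,\varnothing}$ have finite entropy. If each $w_i$ is truncated to $[1/T,T]$, then $G+\sum\log w_i$ becomes a member of $S_k$. Letting $T\to\infty$ and using dominated convergence gives

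$$D(p\|\mathcal E_k)\le E\log p(X)-\sum_iE\log w_i(X_i)-EG(X). \tag{5.5}$$

Write $J_i=I(X_i;X_{-i}\mid Y_i)$. The chain rule gives

$$E\log p(X)=\sum_i\{E\log p_i(X_i)+I(X_i;X_{V_i})\}$$

and

$$I(X_i;X_{V_i})=I(Y_i;X_{V_i})+I(X_i;X_{V_i}\mid Y_i)\le\ell(i,V_i)-\ell(i,\varnothing)+J_i .$$

Also $E\log w_i(X_i)=E\log p_i(X_i)-\ell(i,\varnothing)$. Substitution in (5.5) shows that

$$D(p\|\mathcal E_k)\le\sum_iJ_i+\sum_i\{\ell(i,V_i)-Eg_i\}. \tag{5.6}$$

*Averaging over orderings.* Let $\ell_j$ be the average of $\ell(i,A)$ over $|A|=j$ and $i\notin A$. By (5.4), the average over orderings of the last sum in (5.6) is at most

$$\sum_{j=0}^{d-1}\ell_j-\sum_{j=t}^{d-1}\ell_{j-t}+\frac{8d}k\le\min(t,d)\log B+\frac{8d}k . \tag{5.7}$$

We have $1/k\le\theta$ and $1/k\le\theta^\kappa$. If $\theta\ge1/12$, then $d\le12\theta d$. If $\theta<1/12$, then

$$\kappa+1\le(\kappa+1)d/k\le(\kappa+1)12^{1-\kappa}\theta d\le2\theta d,$$

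so $t\le14\theta d$. In both cases (5.7) is at most $14\theta d\log(eB)$. This proves Theorem 4, and with it Theorem 1. □

PROOF OF THE COROLLARY. The Gaussian logarithmic Sobolev inequality shows that $\int p\log p\,d\nu<\infty$. Put $T_i=\lfloor kX_i\rfloor$ and $Y_i=T_i1\{|T_i|\le k^4\}$. Then Theorem 4 applies with $B=2k^4+1$ and $\mu_i$ uniform. With $H$ denoting discrete entropy,

$$J_i\le I(X_i;X_{-i}\mid T_i)+H(T_i-Y_i).$$

The first term is at most the expected relative entropy from the law of $X_i$, given $T_i$ and $X_{-i}$, to the uniform law on its cell. On an interval of length $1/k$, the logarithmic Sobolev inequality bounds this relative entropy by $Ck^{-2}$ times the Fisher information. So the first term is at most $4Ck^{-2}\int(\partial_i\sqrt\varrho)^2$.

For the second term, note that

$$E|T_i-Y_i|\le k^{-4}ET_i^2\le2k^{-2}(EX_i^2+1).$$

Comparison with the law on the integers proportional to $e^{-k|j|}$ gives

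$$H(T_i-Y_i)\le kE|T_i-Y_i|+2/k\le(2EX_i^2+4)/k .$$

Summing over $i$ and using (2.5) completes the proof. □

**6. Bounds on the risk.** We first carry the approximation over to polynomials. We shall use the fact that, for any density $p'$,

$$\int p\log^+(p'/p)\,d\nu\le1/e , \tag{6.1}$$

which follows from $\log u\le u/e$.

LEMMA 5. *In the polynomial case with $d\ge3$,*

$$\inf_{f\in S}D(p\|p_f)\le eD(p\|\mathcal E_k)+2 .$$

PROOF. Let $b_l(x)=\binom slx^l(1-x)^{s-l}$. The Bernstein–Durrmeyer kernel $(s+1)\sum_{l=0}^sb_l(x)b_l(y)$ is a symmetric Markov kernel on $[0,1]$. Its mean squared displacement from $x$ is

$$\frac{2(s-3)x(1-x)+2}{(s+2)(s+3)}\le\frac1s ,$$

so its mean absolute displacement is at most $e^{-L}/d$. Let $K$ apply this kernel independently in each coordinate. Then $K$ maps $S_k$ into $S$. The Lipschitz condition and the bound $e^{Lu}\le1+e^Lu$ on $[0,1]$ give

$$|\log p-K\log p|\le1,\qquad Kp\le(1+1/d)^dp\le ep .$$

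Take $f\in S_k$ with $\int e^f=1$. By Jensen's inequality, $\int e^{Kf}\le1$. Therefore

$$
\begin{aligned}
D(p\|p_{Kf})&\le\int p(\log p-K\log p)+\int(Kp)\log\frac p{p_f}\\
&\le1+e\int p\log^+\frac p{p_f}\\
&\le2+eD(p\|p_f),
\end{aligned}
$$

where the last step uses (6.1). □

Let $P$ and $P_n$ denote expectation under $p$ and under the empirical distribution. Put $m=\dim S$ and

$$Z=\sup_{f\in S}|P_n\{f>0\}-P\{f>0\}| .$$

These sets form a Vapnik–Chervonenkis class of dimension at most $m$. Hence $EZ\le C_0\sqrt{m/n}$ for an absolute constant $C_0$ [Devroye and Lugosi (2001), Chapters 3 and 4].

LEMMA 6. *Let $3\le k\le d$. In each of the two cases there is a number $M\le Cd^5$, with $C$ depending only on $q$ or $L$, such that $\log p\le M$ and the following holds. If $Z\le1/4$, then every $f\in S$ with $\int e^fd\nu=1$ and $P_nf\ge-1$ satisfies $f\le M$.*

PROOF. In the finite case take $M=d\log q$.

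In the polynomial case, let $T=\max f\ge0$ and $\omega=\max f-\min f$. We may suppose $\omega>0$. The inequality of Brudnyi and Ganzburg (1973) states that, for a polynomial $h$ of total degree at most $ks$ and a measurable set $\Lambda\subset[0,1]^d$ of positive measure,

$$\sup_{[0,1]^d}|h|\le\big(4d/\nu(\Lambda)\big)^{ks}\sup_\Lambda|h| .$$

Apply it to $h=T-f$ and $\Lambda=\{h\le\tau\omega\}$, where $\tau=(8de^{Ld})^{-ks}$. It gives $\nu(\Lambda)\le e^{-Ld}/2$. Since $p\le e^{Ld}$, we have $P(\Lambda)\le1/2$, and so $P_n\{h>\tau\omega\}\ge1/4$. Thus

$$\tau\omega/4\le P_nh\le T+1 .$$

Markov's inequality for polynomials gives $|\partial_if|\le2s^2\omega$. Hence $f\ge T-1$ on a cube of side $\tau/(8ds^2(T+1))$. As $\int e^f=1$,

$$T\le1+d\log\frac{8ds^2(T+1)}\tau\le1+d\log\frac{16d^2s^2}\tau+\frac{T+1}2 .$$

So $M=3+2d\log(16d^2s^2/\tau)$ has the required properties. □

PROOF OF THEOREM 2. Fix $f\in S$ with $\int e^fd\nu=1$. We claim that

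$$P\log^+\hat p\ge P_n\min(f,M)-1-4MZ . \tag{6.2}$$

If $Z>1/4$, the right side is negative. If $Z\le1/4$, Lemma 6 shows that the likelihood is bounded and that $\log\hat p\le M$. Integrating over level sets, we then obtain

$$P\log^+\hat p\ge P_n\log^+\hat p-MZ\ge P_nf-1-MZ,$$

which proves the claim.

Since $\log p\le M$, (6.1) gives $P\min(f,M)\ge Pf-1/e$. Also $\log\tilde p\ge\log^+\hat p-\log2$. Taking expectations in (6.2), we conclude that

$$E\,D(p\|\tilde p)\le\inf_{f\in S}D(p\|p_f)+3+4C_0M\sqrt{m/n}. \tag{6.3}$$

In the finite case, $m\le(qd)^k$ and Theorem 1 applies with $B=q$. In the polynomial case, $m\le(1+ds)^k$, and we use Lemma 5 together with Theorem 1 for $B=e^L$. If $n\ge d^{Ck}$ with $C$ large enough, the last term of (6.3) is at most 1. The additive constants are absorbed because $d(k^{-1}\log k)^{1/\kappa}\ge1$. This proves (2.4).

*The least squares estimator.* In the finite case take $Y_i=X_i$, $\mu_i=\nu_i$ and $B=q$, with the other notation as in Section 5. Divide $[a,b]$ into $q^4k^5$ equal intervals, each of length at most $a\varepsilon$. Choose an ordering uniformly at random.

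Consider all functions $G=\sum_ig_i$ in which $g_i$ is given by (3.1), with $z(\cdot,y,\lambda)\in S_r(V_i)$ and $z$ constant in $\lambda$ on each interval. By Lemma 1, every such $G$ satisfies $\int e^Gd\nu\le1$, and it lies in $S_k$. Let $\hat G$ maximize $P_nG$ in this class. The maximization separates into one problem for each coordinate $i$, letter $y$ and interval $[\lambda_0,\lambda_1]$, namely to minimize

$$P_n\left[\log\frac{\lambda_1}{\lambda_0}\,1\{X_i=y\}(1-z)^2+\frac{\lambda_1-\lambda_0}q\,z^2\right]\qquad\text{over }z\in S_r(V_i).$$

These are $d(qk)^5$ weighted least squares problems.

To find a good member of the class, repeat the construction of Section 5 with $\lambda$ in $f_A$ rounded to the left endpoint of its interval. Since $|\partial f_A/\partial\lambda|\le1/a$, this changes $f_A$ by at most $\varepsilon$. Apply Lemma 4 on the finite space of letters and intervals. The resulting $z$ satisfies $E\iint\Delta^2\le4\varepsilon^2b$, so (5.3) holds with $16/k$ and (5.4) with $18/k$. When $|V_i|<t$, take $z$ to be the rounded form of $1/(1+\lambda)$. The same calculation then gives $Eg_i\ge-18/k$.

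Now $P\log p=\sum_i\ell(i,V_i)$. As in (5.7), this $G$ satisfies

$$P\log p-PG\le14\theta d\log q+18d/k$$

on average over the ordering. Since $\hat G\le d\log q=M$,

$$P\hat G^+\ge P_n\hat G-MZ\ge P_nG-MZ .$$

Finally, $p_{\hat G}\ge e^{\hat G}$ and $\log\{(1+e^{\hat G})/2\}\ge\hat G^+-\log2$. Taking expectations gives (2.4) as before. □

**7. Examples and lower bounds.** The three parts of Theorem 3 are proved by three constructions. For (a) and (c), observe that if all $k$-dimensional marginals of $p$ are uniform, then $\int p\log p_f\,d\nu=\int\log p_f\,d\nu\le0$ for $f\in S_k$. Consequently

$$D(p\|\mathcal E_k)=\int p\log p\,d\nu . \tag{7.1}$$

*Parity blocks.* Put $\gamma=\min(\kappa-1,1)$. Take $\lfloor d/(k+1)\rfloor$ independent blocks of $k+1$ coordinates, each with density $1+\gamma\prod x_i$. Let the remaining coordinates be independent and uniform.

Under any conditioning, two free coordinates are independent unless they are the only free coordinates of a block. In that case their correlation is $\pm\gamma$. So (2.1) holds with constant $1+\gamma\le\kappa$. The $k$-dimensional marginals are uniform, and each block contributes at least $\gamma^2/2$ to (7.1). This proves (a).

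*Dense random interactions.* We use Theorem 2 of Anari, Jain, Koehler, Pham and Vuong (2024). It provides absolute constants $c_1,c_2>0$ with the following property. If $p\propto e^H$ on a binary cube, and the multilinear extension of $H$ satisfies $\|\nabla^2H(x)\|_{\rm op}\le\beta\le c_1$ at every vertex $x$, then (2.3) holds with constant $1+c_2\beta$.

Fix $0<\beta\le\min(c_1,1)$ with $1+c_2\beta\le\min(\kappa,2)$. The bound on the Hessian is preserved by conditioning and by adding linear terms to $H$. In particular, by Remark 2, it implies $\kappa$-spectral independence.

For $w\in(\mathbb R^d)^{\otimes k}$ define

$$\Phi(x)=(x/\sqrt d)^{\otimes k},\qquad H_w(x)=\sigma\langle w,\Phi(x)\rangle,\qquad\sigma^2=\frac{\beta^2d}{40k^4},$$

and let $p^w\propto e^{H_w}$. Call $w$ *good* if $H_w$ satisfies the bound on the Hessian. Let $W$ be standard normal.

The coefficients of the monomials $\prod_{i\in A}x_i$ in the multilinear form of $H_W$ are independent centered normal variables. Their variances depend only on $|A|$, vanish for $|A|>k$, and sum to $\sigma^2$. For a unit vector $v$, a vertex $x$ and $l\le k$, the Cauchy–Schwarz inequality gives

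$$\operatorname*{ave}_{|A|=l}\Big(\sum_{i\ne j\in A}v_iv_jx_ix_j\Big)^2\le\frac{l^2(l-1)^2}{d(d-1)}\le\frac{k^4}{d^2}.$$

So $v^T\nabla^2H_W(x)v$ has variance at most $\sigma^2k^4/d^2$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere, and there is such a net with at most $9^d$ points. A union bound over the net and the vertices gives

$$\Pr\{W\text{ is not good}\}\le2\cdot18^de^{-5d}\le e^{-d}.$$

Given $W$, let $X,X',X^{(1)},\dots,X^{(n)}$ be independent with density $p^W$, and put $\Gamma=\langle X,X'\rangle/d$. Since $k$ is even, $p^w$ has mean zero. For good $w$ and any vertex $x$, (2.3) shows that $\langle x,X\rangle$ has variance at most $2d$ under every linear tilt of $p^w$. Its moment generating function at $u$ is therefore at most $e^{du^2}$. It follows that

$$E\,\Gamma^{2k}\le C_kd^{-k}, \tag{7.2}$$

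where $C_k$ depends only on $k$.

Let $\pi$ be the posterior density of $W$ given $X^{(1)},\dots,X^{(n)}$. The Bayes risk under relative entropy loss is the conditional mutual information

$$\mathcal R=E\log\frac{\pi(W\mid X)}{\pi(W)} .$$

This cannot increase if $\pi(\cdot\mid X)$ is replaced by another density, which is the variational bound of Barber and Agakov (2003). We use the translate $\pi(\cdot-\sigma\Phi(X)/2)$. Since $|\Phi(X)|=1$,

$$\mathcal R\ge\frac\sigma2E\langle W,\Phi(X)\rangle-\frac{\sigma^2}8-n\,E\,D\big(p^W\,\|\,p^{W-\sigma\Phi(X)/2}\big). \tag{7.3}$$

Gaussian integration by parts gives $E\langle W,\Phi(X)\rangle=\sigma(1-E\Gamma^k)$.

The second density in the last term of (7.3) is proportional to $p^We^{-Y}$, where $Y=\sigma^2\Gamma^k/2\ge0$ is regarded as a function of $X'$. With $E'$ denoting expectation over $X'$ given $W$ and $X$, that relative entropy equals

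$$E'Y+\log E'e^{-Y}\le E'(Y+e^{-Y}-1)\le\tfrac12E'Y^2 .$$

Now use (7.2), $\sigma^2\le d$ and $n\le d^{k-2}$. They give $\mathcal R\ge3\sigma^2/8-C_k'$.

Replacing an estimator by its average with the uniform density adds at most $\log2$ to its loss, and bounds that loss by $(d+1)\log2$. Hence the largest risk of the original estimator over good $w$ is at least

$$\mathcal R-\log2-(d+1)e^{-d}.$$

For large $d$ this is at least $\sigma^2/4$, which proves (b).

*Noisy edge variables.* Take a 4-regular graph with no cycle of length $k$ or less [Erdős and Sachs (1963)]. Let it have $d$ edges, and hence $d/2$ vertices. Attach independent uniform signs $\zeta_v$ to the vertices. Attach to the edges independent signs $\xi_i$, each equal to $-1$ with probability $1/20$. For the edge $i=\{u,v\}$, put $X_i=\zeta_u\zeta_v\xi_i$.

Any $k$ edges form a forest, so the $k$-dimensional marginals are uniform. The entropy of $X$ is at most the entropy of $(\zeta,\xi)$, which is less than $(d/2)\log2+d/5$. By (7.1),

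$$D(p\|\mathcal E_k)\ge d\big(\tfrac12\log2-\tfrac15\big)>d/7 .$$

It remains to verify (2.3). Let $x^i$ be $x$ with coordinate $i$ reversed, and let $x^{(v)}$ be $x$ with the four coordinates at $v$ reversed. The Efron–Stein inequality for the independent variables $\zeta_v,\xi_i$ gives

$$\operatorname{Var}f(X)\le\sum_iE\big(f(X)-f(X^i)\big)^2+\sum_vE\big(f(X)-f(X^{(v)})\big)^2 .$$

Because of the noise, $1/19\le p(x^i)/p(x)\le19$ for all $x$ and $i$. Reversing the four coordinates one at a time therefore bounds each term of the second sum by a constant times the four corresponding terms of the first. Each edge is used twice in this way. The same ratio bound shows that the $i$th term of the first sum is at most a constant times $E\operatorname{Var}(f(X)\mid X_{-i})$. This proves (c) and completes the proof of Theorem 3. □
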